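# Alternating Gradient Flows in Hyperbolic Coordinates: A Short Proof of Convergence in Diagonal Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Why does a two-step algorithm predict the training of a neural network? Kunin et al. answer this for diagonal linear networks: as the initialization vanishes, the saddles and jump times of their *Alternating Gradient Flows (AGF)* converge to those of an algorithm of Pesme and Flammarion, which describes gradient flow. In this paper, we prove that theorem with one change of variables. In terms of its hyperbolic angle, a dormant neuron moves at constant velocity, and AGF *is* the Pesme–Flammarion algorithm on a slower clock. The saddles agree exactly, and all jump times differ by one explicit factor that tends to one. The same coordinate gives an elementary proof that gradient flow has this limit, so no earlier convergence theorem is needed.

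## 1 Introduction

Networks trained from small weights often learn in steps. Diagonal linear networks are one of the few models in which every step can be computed.

One line of work studies gradient flow (GF) in these networks through its mirror flow structure [2–5]. Pesme and Flammarion [2] showed that accelerated GF converges to a piecewise constant process, generated by a finite algorithm that we call PF. Their proof uses an arc-length reparametrization of time. Berthier and Pillaud-Vivien [5] recently treated general mirror flows through the convergence theory of subgradient flows.

A second approach replaces GF by a simpler process. Kunin et al. [1] introduced AGF for general two-layer networks. Their main convergence theorem [1, Section 3] states that, in diagonal linear networks, the AGF sequence converges pointwise to the PF sequence. Their proof solves a Riccati equation for the normalized utility, integrates the solution, tracks signs by a second recursion, and takes asymptotics of the resulting jump times. The link to GF is then supplied by [2].

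In this work, we avoid the Riccati equation, the sign recursion and the asymptotic matching. Our contributions are:

1. We prove the theorem of [1] as an exact identity at positive initialization scale (Section 3).
2. We prove that the flow in the cost minimization step reaches the sign-constrained least squares solution, which [1] argues informally (Section 3).
3. We give a direct proof, with a rate, that GF has the same limit (Section 4).

The hyperbolic angle is a known coordinate: it is the dual variable of the mirror flow [2, 3]. See Appendix A for the origin of each ingredient.

## 2 Two Algorithms for the Same Staircase

**Setup and notations.** Let $X\in\mathbb R^{n\times d}$ have columns $x_1,\dots,x_d$, and let $\mathcal L(\beta)=\frac12\|X\beta-y\|^2$, with the factor $1/n$ absorbed into the data. Neuron $i$ has parameters $\theta_i=(u_i,v_i)$ and coefficient $\beta_i=u_iv_i$. It starts at $(\sqrt2\alpha,0)$, where $0<\alpha<1/\sqrt2$. Set $\eta=-\log(\sqrt2\alpha)$.

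As in [1, 2], the only assumption on the data is *general position*: for $r\le\min(n,d)$, the affine span of any $r$ signed columns $\pm x_{j_1},\dots,\pm x_{j_r}$ contains no $\pm x_j$ with another index $j$.

**The PF algorithm.** For $s\in[-1,1]^d$, define the cone
$$K(s)=\{\beta:\ s_i\beta_i=|\beta_i|\text{ for all }i\}.$$
Start from $t=0$ and $\beta=s=0$. While $\nabla\mathcal L(\beta)\ne0$, move $s$ with velocity $-\nabla\mathcal L(\beta)$ until a moving coordinate arrives at $\pm1$, then replace $\beta$ by the minimizer of $\mathcal L$ on $K(s)$.

Write $(t_k,\beta^{(k)},s^{(k)})$, $0\le k\le m$, for the successive states, and set $t_{m+1}=\infty$. For $t\in[t_k,t_{k+1})$, let
$$\beta^\circ(t)=\beta^{(k)},\qquad s^\circ(t)=s^{(k)}-(t-t_k)\nabla\mathcal L(\beta^{(k)}).$$
That PF is well defined is known [2]. We reprove the facts we use in Appendix B.1.

**Lemma 1.** *PF stops after finitely many iterations. For each $k$, the columns $x_i$ with $|s^{(k)}_i|=1$ are linearly independent, and $\nabla\mathcal L(\beta^{(k)})$ vanishes on the support of $\beta^{(k)}$. For $k<m$, the time $t_{k+1}$ is when the line followed by $s^\circ$ would leave the cube $[-1,1]^d$. In particular, $\beta^\circ(t)\in K(s^\circ(t))$ for all $t$.*

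**The AGF algorithm.** All neurons start dormant, and only active neurons contribute to the predictor $\beta$. Two steps alternate until $\partial_i\mathcal L(\beta)=0$ for every dormant neuron [1, Sections 2, 3 and B.3].

*Step 1.* With $\beta$ fixed, each dormant neuron follows $\dot\theta_i=\eta\nabla\mathcal U_i$, where $\mathcal U_i=-u_iv_i\,\partial_i\mathcal L(\beta)$. The jump time is the infimum of the times at which some dormant norm exceeds $1$. The dormant neurons of norm $1$ then activate. In [1] this flow is written in polar form, with accumulated utility $\mathcal S_i=\eta^{-1}\log(\|\theta_i\|/(\sqrt2\alpha))$ and threshold $\mathcal S_i=1$.

*Step 2.* With the clock stopped, the active set $\mathcal A$ follows the gradient flow of the loss to convergence. A neuron that returns to $(\sqrt2\alpha,0)$ has *collapsed* and is removed from this flow. Active neurons whose final coefficient is zero become dormant. They resume at the threshold with their old sign, that is, from the state in which they were activated.

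Kunin et al. take the outcome of Step 2 to be
$$\gamma=\operatorname{argmin}\{\mathcal L(\beta):\ \sigma_i\beta_i\ge0\text{ for }i\in\mathcal A,\ \ \beta_i=0\text{ for }i\notin\mathcal A\},\tag{1}$$
where $\sigma_i$ is the sign of $u_iv_i$ at activation.

We let all neurons at the threshold activate together. Activating them one at a time only inserts iterations of zero duration (Appendix B.3).

## 3 AGF Is the PF Algorithm on a Slower Clock

Define $\lambda>0$ by $\cosh2\lambda=1/(2\alpha^2)=e^{2\eta}$. Since $\frac12e^{2\lambda}\le\cosh2\lambda\le e^{2\lambda}$, we have $\eta\le\lambda\le\eta+\frac12\log2$. Parametrize each neuron by its *angle* $s_i\in\mathbb R$:
$$\theta_i=\sqrt2\alpha\,(\cosh\lambda s_i,\ \sinh\lambda s_i),\qquad u_iv_i=\alpha^2\sinh2\lambda s_i,\qquad \|\theta_i\|^2=\frac{\cosh2\lambda s_i}{\cosh2\lambda}.\tag{2}$$
This curve passes through the initialization at $s_i=0$, and its tangent is $\lambda(v_i,u_i)$. At learning rate $\rho$, each flow we consider has the form $\dot\theta_i=-\rho\,\partial_i\mathcal L(\beta)\,(v_i,u_i)$. It therefore stays on the curve and reads
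$$\dot s_i=-\frac{\rho}{\lambda}\,\partial_i\mathcal L(\beta).\tag{3}$$

**Utility maximization.** In Step 1 the predictor is fixed, so by (3) dormant angles move at constant velocity. By (2), $\|\theta_i\|>1$ exactly when $|s_i|>1$. Thus Step 1 is straight-line motion up to the exit from a cube.

**Cost minimization.** A neuron activates at angle $\sigma_i=\pm1$, and it resumes from this angle if it becomes dormant again. The following lemma, proved in Appendix B.2, justifies (1).

**Lemma 2.** *Fix a set $\mathcal A$ indexing linearly independent columns, signs $\sigma_i$, and $M\ge1$. For all sufficiently small $\alpha$, Step 2 converges to (1) from every starting point of the form (2) with $1/M\le\sigma_i\beta_i\le M$ for $i\in\mathcal A$.*

**AGF in action: an exact identity.** Together these descriptions give the theorem of [1] in a stronger form.

**Theorem 3.** *For all sufficiently small $\alpha$, AGF stops after exactly $m$ iterations, and*
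$$\beta^{(k)}_{\rm AGF}=\beta^{(k)},\qquad t^{(k)}_{\rm AGF}=\frac\lambda\eta\,t_k,\qquad\text{where}\quad 1\le\frac\lambda\eta\le1+\frac{\log2}{2\eta}.$$
*In particular, the AGF sequence converges pointwise to the PF sequence as $\alpha\to0$.*

*Proof.* Let $a_i$ be the current angle of neuron $i$ if it is dormant, and its angle at activation if it is active. We show by induction that after $k$ iterations the time is $\lambda t_k/\eta$, the predictor is $\beta^{(k)}$, the active set is its support, and $a=s^{(k)}$. This holds for $k=0$.

Assume it holds for $k$. The gradient $\nabla\mathcal L(\beta^{(k)})$ vanishes on the active set, so AGF stops if and only if PF does. Otherwise, by (3), the whole vector $a$ moves with velocity $-(\eta/\lambda)\nabla\mathcal L(\beta^{(k)})$ until it would leave the cube. This takes time $(\lambda/\eta)(t_{k+1}-t_k)$ and ends at $s^{(k+1)}$.

The active neurons are now those with $|a_i|=1$, and their signs are $a_i$. Hence the feasible set in (1) is $K(s^{(k+1)})$, with minimizer $\beta^{(k+1)}$. Returning a neuron to dormancy does not change $a$.

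It remains to check that Lemma 2 applies. The active columns are independent by Lemma 1. Each starting coefficient is a nonzero entry of $\beta^{(k)}$ or equals $\pm\alpha^2\sinh2\lambda=\pm\sqrt{1/4-\alpha^4}$. Since there are finitely many iterations, one bound on $\alpha$ serves for all of them. ∎

If Step 2 is computed by (1), as it is in [1], then Lemma 2 and the last paragraph are unnecessary, and the identity holds for every $\alpha<1/\sqrt2$.

## 4 The Same Coordinate Controls Gradient Flow

To conclude that AGF and GF converge to each other, one also needs the limit of GF, which is due to Pesme and Flammarion [2, Theorem 2]. We prove it directly.

**Theorem 4.** *Let $\beta(t)$ be the predictor under GF with learning rate $\lambda$, $\eta$ or $\log(1/\alpha)$. Uniformly on each compact subset of $[0,\infty)\setminus\{t_1,\dots,t_m\}$,*
$$\|\beta(t)-\beta^\circ(t)\|=O(\lambda^{-1/4})\qquad\text{as }\alpha\to0.$$

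By Theorem 3, the AGF predictor equals $\beta^\circ$ on such a set once $\alpha$ is small. The same bound therefore holds between AGF and GF.

The proof rests on monotonicity. At learning rate $\lambda$, both GF and PF satisfy $\dot s=-\nabla\mathcal L(\beta)$. They tie $\beta$ to $s$ by two increasing relations that nearly agree, so their angles cannot drift apart. See Appendix C for the full argument.

## 5 Discussion, Limitations, and Future Work

In diagonal linear networks, AGF and PF differ only in their unit of time. Polar coordinates hide this because they split a one-dimensional linear motion into two nonlinear ones.

Our argument needs each neuron to move along a fixed curve, so it does not address the other architectures in [1] or the general conjecture raised there. Theorem 4 concerns the plateaus and does not describe the transitions between them, which are studied in [2]. We do not claim that its exponent is sharp, and finding the optimal rate is a natural next step.

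## Appendix A: Additional Related Work

**Hyperbolic coordinates.** These appear for linear networks in [7], and as the mirror variable of diagonal networks in [2, 3]. They are implicit in [1], where the recurring expression $\cosh^{-1}\exp(2\eta\mathcal S_i)$ equals our $2\lambda|s_i|$. Zhao et al. [6] describe activation times as a distance divided by a speed, and explain why active signs stay fixed. They cover more general diagonal networks, assuming among other things that no ties occur. What we add is that scaling the angle to the AGF threshold identifies the two algorithms exactly.

**The limiting algorithm.** PF is closely related to the adaptive inverse scale space method [8]. The independence argument in Lemma 1 is the one used for the lasso in [9].

**Convergence of mirror flows.** The closest work to Theorem 4 is [5]. It rewrites the dual dynamics as a subgradient flow and applies Mosco convergence with the theorems of Brézis and Attouch. In much greater generality than ours, this gives uniform convergence of the dual variable and weighted $L^2$ convergence of the loss gradient.

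Appendix C.1 works in the same metric, but uses only the classical contraction computation for monotone operators [10], with an explicit error term. The approximate complementarity behind that error term appears in [11]. Inequality (5) below is the standard Lyapunov inequality of mirror descent [12].

## Appendix B: Complete Proofs for AGF

### B.1 The PF algorithm is well defined

*Proof of Lemma 1.* We argue by induction, assuming $s^{(k)}\in[-1,1]^d$.

Every gradient of $\mathcal L$ lies in the range of $X^\top$, so $s^{(k)}=X^\top w$ for some $w$. The signed columns $s_i^{(k)}x_i$ with $|s^{(k)}_i|=1$ all have inner product $1$ with $w$. If they were dependent, one would be a linear combination of at most $\min(n,d)$ others. Pairing with $w$ shows that the coefficients sum to $1$, contradicting general position. Thus they are independent, and $\mathcal L$ has a unique minimizer $\beta^{(k)}$ on $K(s^{(k)})$.

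The optimality conditions are
$$\partial_i\mathcal L(\beta^{(k)})=0\ \text{ if }\beta^{(k)}_i\neq0,\qquad s_i^{(k)}\partial_i\mathcal L(\beta^{(k)})\ge0\ \text{ if }|s_i^{(k)}|=1.$$
So coordinates of $s^\circ$ in the support of $\beta^{(k)}$ do not move, and no coordinate starting at $\pm1$ moves outward. The next arrival at $\pm1$ is therefore the exit time from the cube, and $\beta^{(k)}\in K(s^\circ(t))$ up to and including that time.

An arriving coordinate $i$ has $s_i^{(k+1)}\partial_i\mathcal L(\beta^{(k)})<0$. Hence $s_i^{(k+1)}e_i$ is a descent direction from $\beta^{(k)}$ within $K(s^{(k+1)})$, and the loss strictly decreases. No cone can recur, and there are at most $3^d$ cones. ∎

### B.2 Cost minimization

We record two facts, used here and in Appendix C. First, with $\xi_i=\lambda(|s_i|-1)$, equation (2) gives
$$\tfrac12e^{2\xi_i}\le\|\theta_i\|^2\le2e^{2\xi_i},\qquad 2|\beta_i|\le\|\theta_i\|^2\le2|\beta_i|+1.\tag{4}$$
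Thus $|\beta_i|\le e^{2\xi_i}$, and $\xi_i=O(1)$ whenever $|\beta_i|$ lies in a fixed compact subset of $(0,\infty)$.

Second, under gradient flow at learning rate $\lambda$, we have $\frac{d}{dt}\frac14\|\theta_i\|^2=-\lambda\beta_i\,\partial_i\mathcal L(\beta)$ and $\dot s=-\nabla\mathcal L(\beta)$. For any fixed $\gamma$, convexity gives
$$\frac{d}{dt}\Big(\frac14\sum_i\|\theta_i\|^2-\lambda\langle\gamma,s\rangle\Big)=-\lambda\langle\nabla\mathcal L(\beta),\beta-\gamma\rangle\le-\lambda\big(\mathcal L(\beta)-\mathcal L(\gamma)\big).\tag{5}$$
This remains true if some neurons with $\gamma_i=0$ are frozen at $s_i=0$. As for any gradient flow of a smooth nonnegative function, the solution exists for all time and the loss is nonincreasing.

*Proof of Lemma 2.* The learning rate does not affect the limit, so take it to be $\lambda$. Freeze collapsed neurons at $s_i=0$. Let $\gamma$ solve (1), and set
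$$V=\sum_{i\in\mathcal A}\Big(\frac14\|\theta_i\|^2-|\gamma_i|\,\xi_i\Big).$$
No sign is reversed during the step. So $\beta$ stays feasible for (1), and $V$ differs from the function differentiated in (5) by a constant. Hence $V$ is nonincreasing as long as no neuron with $\gamma_i\ne0$ has collapsed.

By (4), $V$ starts at $O(1)$. Also by (4), each summand is at least $\frac18e^{2\xi_i}-|\gamma_i|\xi_i$, which is bounded below independently of $\alpha$. A collapse of neuron $i$ means $\xi_i=-\lambda$, and so forces $V\ge\lambda|\gamma_i|-O(1)$. For small $\alpha$, therefore, no neuron with $\gamma_i\neq0$ ever collapses.

Thus (5) holds throughout the step. Since $V$ is bounded below and $\mathcal L(\beta)\ge\mathcal L(\gamma)$ is nonincreasing, we get $\mathcal L(\beta)\to\mathcal L(\gamma)$. The loss is strongly convex in the coordinates $\mathcal A$, so $\beta\to\gamma$. ∎

### B.3 Activating one neuron at a time

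Suppose that each iteration activates only one of the neurons attaining the jump time. In the proof of Theorem 3, once $a=s^{(k+1)}$, a dormant neuron has zero waiting time exactly when $|a_i|=1$ and $a_i\partial_i\mathcal L(\beta)<0$.

Activating such a neuron leaves $a$ unchanged, strictly lowers the loss, and returns the minimizer on a face of $K(a)$. There are finitely many faces, so Lemma 2 applies with a common bound on $\alpha$, and eventually no such neuron remains. The optimality conditions on $K(a)$ then hold, so $\beta=\beta^{(k+1)}$. Hence Theorem 3 holds for every tie-breaking rule, once iterations with the same jump time are counted as one.

## Appendix C: Complete Proofs for Gradient Flow

We prove Theorem 4 at learning rate $\lambda$. The other two rates rescale time by a factor tending to $1$, which is harmless because $\beta^\circ$ is locally constant away from its jumps. By (2) and (3), GF reads
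$$\dot s=-\nabla\mathcal L(\beta),\qquad \beta_i=b(s_i):=\alpha^2\sinh2\lambda s_i,\qquad s(0)=0.$$
Constants may depend on the data and the time interval, but not on $\alpha$.

### C.1 Convergence of the angles

**Lemma 5.** *On bounded time intervals, $\|s-s^\circ\|=O(\lambda^{-1/2})$.*

*Proof.* Let $z(t)=X\int_0^t(\beta-\beta^\circ)$. Then $s-s^\circ=-X^\top z$, and away from the jump times
$$\frac{d}{dt}\,\frac12\|z\|^2=-\sum_i(s_i-s_i^\circ)(\beta_i-\beta_i^\circ).$$
It suffices to show that each product in the sum is at least $-O(1/\lambda)$.

If $\beta_i^\circ=0$, the product is at least $(|s_i|-1)|\beta_i|=\xi_i|\beta_i|/\lambda$. This is nonnegative when $\xi_i\ge0$. When $\xi_i<0$, it is at least $\xi_ie^{2\xi_i}/\lambda\ge-1/\lambda$ by (4).

If $\beta_i^\circ\neq0$, then $s_i^\circ=\operatorname{sgn}\beta_i^\circ$ by Lemma 1. Let $r=b^{-1}(\beta_i^\circ)$. Since $\beta^\circ$ takes finitely many values, (4) gives $|r-s_i^\circ|=O(1/\lambda)$. As $b$ is increasing, the product is negative only when $s_i$ lies between $s_i^\circ$ and $r$. Its absolute value is then at most $|r-s_i^\circ|\,|b(s_i^\circ)-\beta_i^\circ|$, which is $O(1/\lambda)$ because $|b(\pm1)|\le\frac12$. ∎

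### C.2 Convergence of the predictor

*Proof of Theorem 4.* On $[0,T]$ with $T<t_1$, the path $s^\circ$ stays strictly inside the cube. By Lemma 5 and (4), $\beta$ is exponentially small in $\lambda$ there, while $\beta^\circ=0$.

Now fix a compact interval $I\subset(t_k,t_{k+1})$, and let $\gamma=\beta^{(k)}$. Choose $\delta>0$ such that $I'=I+[-\delta,0]$ also lies in $(t_k,t_{k+1})$. Let $J$ be the set of indices with $|s_i^\circ|\equiv1$ on this plateau. Then $\nabla\mathcal L(\gamma)$ vanishes on $J$. By Lemma 1, $\gamma$ vanishes outside $J$, and the columns indexed by $J$ are independent.

For $i\notin J$, the affine function $s_i^\circ$ takes values in $[-1,1]$ on the plateau, so it stays away from $\pm1$ on $I'$. By Lemma 5 and (4), $\beta_i$ is exponentially small there. Therefore, for some $c>0$, we have on $I'$
$$\mathcal L(\beta)-\mathcal L(\gamma)=\langle\nabla\mathcal L(\gamma),\beta-\gamma\rangle+\tfrac12\|X(\beta-\gamma)\|^2\ge c\|\beta-\gamma\|^2-O(1/\lambda).\tag{6}$$
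Since $\mathcal L(\beta)\le\mathcal L(0)$, this bounds $\beta$ on $I'$, and by (4) it bounds every $\theta_i$.

For $t\in I$, integrate (5) over $[t-\delta,t]$ and use that the loss is nonincreasing:
$$\delta\big(\mathcal L(\beta(t))-\mathcal L(\gamma)\big)\le\frac1{4\lambda}\sum_i\|\theta_i(t-\delta)\|^2+\langle\gamma,\,s(t)-s(t-\delta)\rangle.$$
The right side is $O(\lambda^{-1/2})$ by Lemma 5, because $\langle\gamma,s^\circ\rangle=\|\gamma\|_1$ is constant on the plateau. With (6), this gives $\|\beta(t)-\gamma\|=O(\lambda^{-1/4})$ uniformly on $I$. ∎
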